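\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of No-Gap Second-Order Optimality Conditions\\ for Nonsmooth and Bilevel Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Xu and Zhang proved no-gap second-order optimality conditions for problems with Lipschitz, second-order directionally differentiable data and a nonconvex constraint set, and applied them to bilevel programs with nonunique lower-level multipliers. We give a short proof of the general theorem and of its bilevel versions. It rests on two observations. First, metric subregularity is invariant under parabolic rescaling, so one passage to the limit replaces the calculus of tangent sets and of their regularity. Second, the oscillation of a continuous selection is at most the sum of the oscillations of its pieces. This gives both the existence and the uniformity of the second-order expansion of a piecewise $C^2$ mapping. Only textbook facts about smooth problems are quoted.
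\end{abstract}

\section{Introduction}

A pair of second-order optimality conditions has no gap if the sufficient condition is obtained from the necessary one by making an inequality strict. For smooth nonlinear programs such pairs are classical \cite{BT}. We consider the problem
\[
(P)\qquad \min\ f(x)\quad{\rm s.t.}\quad G(x)\in K,
\]
with feasible set $\Psi:=G^{-1}(K)$. Here $K\subseteq\R^m$ is closed but need not be convex, and $f:\R^n\to\R$ and $G:\R^n\to\R^m$ are locally Lipschitz and have second-order directional derivatives.

For smooth data and convex $K$, Bonnans, Cominetti and Shapiro \cite{BCS} closed the gap by assuming that $K$ is second-order regular. Nonconvex sets were treated in \cite{BGYZZ,GYZ}, and nonsmooth inequality constraints by R\"uckmann and Shapiro \cite{RS}. Liu, Xu and Zhang \cite{LXZ} introduced second-order gph-regularity of $G$ and obtained no-gap conditions for $(P)$ under the metric subregularity constraint qualification (MSCQ); see \cite[Theorems 3.5 and 3.7, Corollary 3.8]{LXZ}. We know of no other proof of this result.

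We reprove it as Theorem \ref{main}. The proof in \cite{LXZ} establishes in turn a chain rule for tangent cones, a chain rule for second-order tangent sets, and the outer second-order regularity of $\Psi$, the last by means of an error bound. We obtain that error bound first, by dividing the MSCQ inequality by $t^2/2$ and taking a lower limit. Both chain rules come with it, the first-order theory being the case of the zero direction, and sufficiency reduces to one penalty inequality. For smooth $G$ the error bound appears in Gfrerer, Ye and Zhou \cite[Proposition 5]{GYZ}. The concluding argument by contradiction is the usual one \cite{BCS,BS}.

The larger saving is in the application to bilevel programs \cite[Theorems 4.9 and 4.10]{LXZ}. It depends on the gph-regularity of piecewise $C^2$ mappings, whose proof \cite[Proposition 2.12]{LXZ} is the longest in that paper. That proof first constructs the second-order derivative from nested active index sets. It then follows parabolas, records the chains of pieces met along them, and extracts a subsequence with a common chain. We keep the idea of following a fixed parabola and replace the rest by an oscillation inequality and the Cauchy criterion. Under linear independence, we also dispense with the generalized Jacobians and the nonsmooth inverse function theorems used in \cite{LXZ}.

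Lipschitz continuity and directional differentiability of continuous selections are well known \cite{Hager,KS}, and second-order differentiability along rays is in \cite[Proposition 8]{CCHP}. The stability of the lower-level solution is due to Kojima \cite{Kojima}, and its piecewise smoothness to Ralph and Dempe \cite{RD}. We prove what we need of these results. Parabolic derivatives of the lower-level solution have also been studied by Khatana and Panda \cite{KP}.

Section \ref{s2} sets up the rescaling and treats piecewise $C^2$ mappings. Section \ref{s3} proves the conditions for $(P)$, Section \ref{s4} those for bilevel programs, and Section \ref{s5} concludes.

\section{Preliminaries and piecewise smooth mappings}\label{s2}

Norms are Euclidean, $B_\delta(x)$ is a closed ball, and $\inf\emptyset=\dist(w,\emptyset)=+\infty$. Fix a point $x^*$ and a direction $d$. For $t>0$, a set $C\ni x^*$, and a mapping $g$ with one-sided directional derivative $g'(x^*;d)$, put
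\[
x_t(w):=x^*+td+\tfrac12t^2w,\qquad
C_t:=\{w:x_t(w)\in C\},\qquad
g_t(w):=\frac{g(x_t(w))-g(x^*)-tg'(x^*;d)}{t^2/2}.
\]

\begin{definition}[Second-order derivatives and tangent sets]
The mapping $g$ is second-order directionally differentiable at $x^*$ if
$g_0(w):=g''(x^*;d,w):=\lim_{t\downarrow0}g_t(w)$ exists for all $d$ and $w$. The outer second-order tangent set $C_0:=\T^2_C(x^*;d)$ consists of all limits of sequences $w^k\in C_{t_k}$ with $t_k\downarrow0$.
\end{definition}

For $d=0$, the mapping $g_0$ is $g'(x^*;\cdot)$ and the set $C_0$ is the tangent cone $\T_C(x^*)$. We write $(t,tw)\to0$ when $t\downarrow0$ and $tw\to0$; the vector $w$ may be unbounded in this limit.

\begin{definition}[Second-order regularity \cite{BS,LXZ}]
Let $g$ be Lipschitz near $x^*$ and second-order directionally differentiable at $x^*$. It is second-order \emph{gph-regular} at $x^*$ if, for every $d$,
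\[
g_t(w)=g_0(w)+o(1)\quad\text{as }(t,tw)\to0.
\]
A real-valued $g$ is second-order \emph{epi-regular} at $x^*$ if this holds with $\ge$ in place of $=$. The set $C$ is \emph{outer second-order regular} at $x^*$ in a direction $d\in\T_C(x^*)$ if $\dist(w,C_0)\to0$ as $(t,tw)\to0$ with $w\in C_t$.
\end{definition}

In \cite{LXZ} the first two notions are stated along paths $w(t)$ with $tw(t)\to0$. This is equivalent, since any violating sequence has a subsequence lying on such a path. By Taylor's formula, a $C^2$ mapping is gph-regular, with $g_0(w)=Dg(x^*)w+D^2g(x^*)[d,d]$.

\begin{lemma}\label{basic}
Let $g$ be $L$-Lipschitz near $x^*$ and second-order directionally differentiable at $x^*$, and let $x^*\in C$.
\begin{itemize}
\item[(a)] The mapping $g_0$ is $L$-Lipschitz, $g_t(w')\to g_0(w)$ as $t\downarrow0$ and $w'\to w$, and $tg_t(w)\to0$ as $(t,tw)\to0$.
\item[(b)] $\dist(w,C_0)=\liminf_{t\downarrow0}\dist(w,C_t)$, and the distance to $C_0$ is attained if it is finite.
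\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\|g_t(w)-g_t(w')\|\le L\|w-w'\|$ once $t$, $tw$ and $tw'$ are small. All three claims follow, the last by taking $w'=0$.

(b) This is a general property of outer limits \cite[Chapter 4]{RW}. Let $\rho$ be the lower limit. By the definition of $C_0$, we have $\rho\le\|w-w'\|$ for all $w'\in C_0$. If $\rho<\infty$, choose $t_k\downarrow0$ and $w^k\in C_{t_k}$ with $\|w-w^k\|\to\rho$. A cluster point of $(w^k)$ lies in $C_0$ at distance $\rho$ from $w$.
\end{proof}

The rest of this section is needed only in Section \ref{s4}. A Lipschitz mapping preserves errors of order $o(t)$ and $o(t^2)$. Hence Lipschitz, second-order directionally differentiable mappings obey the chain rules
\begin{equation}\label{chain}
(\theta\circ g)'(x^*;d)=\theta'(g(x^*);g'(x^*;d)),\qquad
(\theta\circ g)''(x^*;d,w)=\theta''(g(x^*);g'(x^*;d),g''(x^*;d,w)).
\end{equation}
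A \emph{continuous selection} of $g^1,\dots,g^N$ is a continuous mapping $g$ with $g(x)\in\{g^1(x),\dots,g^N(x)\}$ for all $x$. We call $g$ piecewise $C^2$, or $PC^2$, near $x^*$ if it is a continuous selection of finitely many $C^2$ mappings on a neighborhood of $x^*$. Let $\osc\varphi$ denote the diameter of the range of $\varphi$.

\begin{lemma}\label{osc}
If $\varphi$ is a continuous selection of $\R^m$-valued mappings $\varphi^1,\dots,\varphi^N$ on an interval, then
$\osc\varphi\le\sum_i\osc\varphi^i$.
\end{lemma}

\begin{proof}
Fix $s_0$. The numbers $\|\varphi(s)-\varphi(s_0)\|$ fill an interval containing $0$. By the triangle inequality, those with $\varphi(s)=\varphi^i(s)$ lie in an interval of length $\osc\varphi^i$. These $N$ intervals cover the first one, so its length is at most the sum of theirs.
\end{proof}

\begin{proposition}\label{pc2}
If $g$ is $PC^2$ near $x^*$, then it is Lipschitz near $x^*$, and it is second-order directionally differentiable and gph-regular at $x^*$.
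\end{proposition}

\begin{proof}
On a small ball around $x^*$ we may assume that all pieces $g^1,\dots,g^N$ are $L$-Lipschitz and satisfy $g^i(x^*)=g(x^*)$. Lemma \ref{osc}, applied on segments, shows that $g$ is $NL$-Lipschitz. Applied to $s\mapsto(g(x^*+sd)-g(x^*))/s$ on $(0,t]$, it shows that the oscillation of this quotient tends to $0$ with $t$. So $g'(x^*;d)$ exists.

Let $I:=\{i:Dg^i(x^*)d=g'(x^*;d)\}$. For $i\notin I$, the quotient $(g-g^i)(x_t(w))/t$ has a nonzero limit as $(t,tw)\to0$, so $g^i$ is eventually not selected at $x_t(w)$. Thus, given $\varepsilon>0$, there is $\delta>0$ such that $t<\delta$ and $t\|w\|<\delta$ imply
\[
g_t(w)\in\{g^i_t(w):i\in I\}\qquad\text{and}\qquad\|g^i_t(w)-g^i_0(w)\|\le\varepsilon\quad(i\in I).
\]
The two restrictions on $(t,w)$ persist when $t$ decreases and $w$ stays fixed. Lemma \ref{osc}, applied to $s\mapsto g_s(w)$ on $(0,t]$, therefore gives
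\[
\|g_t(w)-g_s(w)\|\le2N\varepsilon\qquad\text{whenever }0<s\le t<\delta\text{ and }t\|w\|<\delta.
\]
For fixed $w$ this is the Cauchy criterion, so $g_0(w)$ exists. Letting $s\downarrow0$ in the same inequality gives gph-regularity.
\end{proof}

\section{Optimality conditions for the nonsmooth problem}\label{s3}

In this section $x^*\in\Psi$, and $f$ and $G$ are Lipschitz near $x^*$ and second-order directionally differentiable at $x^*$. The sets $\Psi_t,\Psi_0$ are formed at $x^*$ in the direction $d$, and $K_t,K_0$ at $G(x^*)$ in the direction $G'(x^*;d)$.

\begin{definition}[MSCQ]
The MSCQ holds at $x^*$ if there is $\kappa>0$ with $\dist(x,\Psi)\le\kappa\dist(G(x),K)$ for all $x$ near $x^*$.
\end{definition}

\begin{lemma}\label{eb}
Under the MSCQ, for every $d$,
\[
\Psi_0=G_0^{-1}(K_0)\qquad\text{and}\qquad\dist(w,\Psi_0)\le\kappa\dist(G_0(w),K_0)\quad(w\in\R^n).
\]
\end{lemma}

\begin{proof}
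Fix $w$. The MSCQ inequality at $x_t(w)$, divided by $t^2/2$, reads
\[
\dist(w,\Psi_t)\le\kappa\dist(G_t(w),K_t)=\kappa\dist(G_0(w),K_t)+o(1).
\]
Taking lower limits gives the estimate by Lemma \ref{basic}(b), and with it $G_0^{-1}(K_0)\subseteq\Psi_0$. The opposite inclusion follows from $G_t(\Psi_t)\subseteq K_t$ and Lemma \ref{basic}(a).
\end{proof}

For $d=0$ the lemma says that $\T_\Psi(x^*)=\{e:G'(x^*;e)\in\T_K(G(x^*))\}$. Define
\begin{align*}
\mathcal C(x^*)&:=\{d\in\T_\Psi(x^*):f'(x^*;d)\le0\},\\
v(d)&:=\inf\{f''(x^*;d,w):G''(x^*;d,w)\in\T_K^2(G(x^*);G'(x^*;d))\},
\end{align*}
and consider the condition
\begin{equation}\label{growth}
f(x)\ge f(x^*)+\gamma\|x-x^*\|^2\quad\text{for all }x\in\Psi\text{ near }x^*.
\end{equation}
It expresses local optimality if $\gamma=0$ and second-order growth if $\gamma>0$.

\begin{theorem}[No-gap second-order conditions]\label{main}
Let the MSCQ hold at $x^*$.
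\begin{itemize}
\item[(i)] If \eqref{growth} holds with some $\gamma\ge0$, then $f'(x^*;\cdot)\ge0$ on $\T_\Psi(x^*)$ and $v(d)\ge2\gamma\|d\|^2$ for all $d\in\mathcal C(x^*)$.
\item[(ii)] Let $f$ be second-order epi-regular and $G$ second-order gph-regular at $x^*$. Let $K$ be outer second-order regular at $G(x^*)$ in the directions $G'(x^*;d)$, $d\in\T_\Psi(x^*)$. If $f'(x^*;\cdot)\ge0$ on $\T_\Psi(x^*)$ and $v>0$ on $\mathcal C(x^*)\setminus\{0\}$, then \eqref{growth} holds with some $\gamma>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L>0$ be a Lipschitz constant of $f$ near $x^*$. By Lemma \ref{eb}, $v(d)=\inf_{\Psi_0}f_0$. Since $f_0$ is $L$-Lipschitz, the same lemma gives
\begin{equation}\label{penalty}
v(d)\le f_0(w)+L\kappa\dist(G_0(w),K_0)\qquad\text{for all }w\in\R^n.
\end{equation}

(i) Let $d\in\mathcal C(x^*)$ and $w\in\Psi_0$, and choose $t_k\downarrow0$ and $w^k\in\Psi_{t_k}$ with $w^k\to w$. By \eqref{growth} and $f'(x^*;d)\le0$, we have $f_{t_k}(w^k)\ge2\gamma\|d+\frac12t_kw^k\|^2$ for large $k$. Hence $f_0(w)\ge2\gamma\|d\|^2$. The case $d=0$ is the first-order assertion.

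(ii) Otherwise there are $x^k\in\Psi$ with $0<t_k:=\|x^k-x^*\|\to0$ and $f(x^k)-f(x^*)\le t_k^2/k$. Along a subsequence, $(x^k-x^*)/t_k$ tends to a unit vector $d\in\T_\Psi(x^*)$. As $f$ is Lipschitz, $f'(x^*;d)\le0$, so $d\in\mathcal C(x^*)$ and $f'(x^*;d)=0$. Write $x^k=x_{t_k}(w^k)$. Then
\[
t_kw^k\to0,\qquad f_{t_k}(w^k)\le2/k,\qquad G_{t_k}(w^k)\in K_{t_k},\qquad t_kG_{t_k}(w^k)\to0,
\]
the last by Lemma \ref{basic}(a). By \eqref{penalty} and the regularity of $f$ and $G$,
\[
v(d)\le f_{t_k}(w^k)+L\kappa\dist(G_{t_k}(w^k),K_0)+o(1).
\]
The distance tends to $0$ by the regularity of $K$. Thus $v(d)\le0$, a contradiction.
\end{proof}

The versions stated with $\T^2_\Psi(x^*;d)$ and no constraint qualification, \cite[Theorems 3.5(i) and 3.7]{LXZ}, are included. Take the identity for $G$ and $\Psi$ for $K$; the MSCQ then holds with $\kappa=1$.

\section{Optimality conditions for the bilevel problem}\label{s4}

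From now on $f$ and $G$ are part of the data of the bilevel program
\begin{align*}
(BP)\qquad&\min_{x,y}\ F(x,y)\quad{\rm s.t.}\quad(x,y)\in\Phi:=\{H=0,\ G\le0\},\quad y\text{ solves }(P_x),\\
(P_x)\qquad&\min_y\ f(x,y)\quad{\rm s.t.}\quad y\in Y(x):=\{y:h(x,y)=0,\ g(x,y)\le0\}.
\end{align*}
Near a given point $(x^*,y^*)\in\Phi$, the mappings $F,G,H$ are $C^2$ and $f,g,h$ are $C^3$. Put $\lambda=(\mu,\xi)$ and $\Lag(x;y,\lambda):=f+\mu^Th+\xi^Tg$. A point $y$ is a KKT point of $(P_x)$ with multiplier $\lambda$ if $\nabla_y\Lag=0$, $h=0$ and $0\le\xi\perp g\le0$. We suppose that $y^*$ is a KKT point of $(P_{x^*})$, with multiplier set $\Lambda$ and active set $I^*:=\{i:g_i(x^*,y^*)=0\}$. Gradients are taken at $(x^*,y^*)$ unless another point is named. The assumptions are as follows.
\begin{itemize}
\item[(A1)] Mangasarian--Fromovitz condition: the $\nabla_yh_j$ are linearly independent, and some $u$ orthogonal to them has $\nabla_yg_i^Tu<0$ for all $i\in I^*$.
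\item[(A2)] Strong second-order sufficient condition: for each $\lambda\in\Lambda$, the form $Q_\lambda(u):=u^T\nabla^2_{yy}\Lag(x^*;y^*,\lambda)u$ is positive definite on
$V_\lambda:=\{u:\nabla_yh_j^Tu=0\text{ for all }j,\ \nabla_yg_i^Tu=0\text{ if }\xi_i>0\}$.
\item[(A3)] Constant rank condition: every subfamily of $\{\nabla_yh_j(x,y)\}_j\cup\{\nabla_yg_i(x,y)\}_{i\in I^*}$ has constant rank near $(x^*,y^*)$.
\item[(A4)] Linear independence condition: the whole family in (A3) is linearly independent at $(x^*,y^*)$.
\end{itemize}
Condition (A4) implies (A1) and (A3). In \cite{LXZ}, the subspace in (A2) is described both as $V_\lambda$ and as the affine hull of the critical cone. The two can differ, and Example \ref{ex} shows that the second reading does not suffice.

Let $S_\varepsilon(x)$ be the set of minimizers of $f(x,\cdot)$ on $Y(x)\cap B_\varepsilon(y^*)$. Following \cite[Definition 2.2]{LXZ23}, we call $(x^*,y^*)$ a \emph{bi-local solution} of $(BP)$ if there are positive radii $\eta(\delta)$, tending to $0$ as $\delta\downarrow0$, such that for all small $\delta>0$ we have $y^*\in S_{\eta(\delta)}(x^*)$ and
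\[
F(x^*,y^*)\le F(x,y)\quad\text{whenever }(x,y)\in\Phi,\ x\in B_\delta(x^*),\ y\in S_{\eta(\delta)}(x).
\]

\subsection{The lower-level solution mapping}

We use the following textbook facts \cite[Chapters 2--5]{BS}. Under (A2), $y^*$ is a strict local minimizer of $(P_{x^*})$. Under (A1), $\dist(y^*,Y(x))\to0$ as $x\to x^*$. Also under (A1), in some neighborhood of $(x^*,y^*)$ every local minimizer of $(P_x)$ is a KKT point, and the multipliers of all KKT points are uniformly bounded.

The next lemma is the $C^2$ form of results of Kojima \cite{Kojima} and Ralph and Dempe \cite{RD}. Its last step is the active-set argument of \cite{RD}.

\begin{lemma}\label{lower}
Under {\rm(A1)--(A3)} there are $\bar\varepsilon>0$ and a mapping $y(\cdot)$, $PC^2$ near $x^*$ with $y(x^*)=y^*$, such that for $x$ near $x^*$ the point $y(x)$ is the only KKT point of $(P_x)$ in $B_{\bar\varepsilon}(y^*)$, and $S_{\bar\varepsilon}(x)=\{y(x)\}$. If {\rm(A4)} also holds, its multiplier $\lambda(x)$ is unique and $PC^2$ near $x^*$.
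\end{lemma}

\begin{proof}
\emph{Uniqueness.} Suppose that $x^k\to x^*$ and that $(P_{x^k})$ has KKT points $y^k\ne\hat y^k$, both tending to $y^*$. Put $\tau_k:=\|\hat y^k-y^k\|$. Along a subsequence, $(\hat y^k-y^k)/\tau_k\to u\ne0$, and corresponding multipliers $\lambda^k,\hat\lambda^k$ tend to $\lambda,\hat\lambda\in\Lambda$. Expand $\Lag(x^k;\hat y^k,\lambda^k)$ about $y^k$ and $\Lag(x^k;y^k,\hat\lambda^k)$ about $\hat y^k$, and add. The values of $f$ cancel, leaving
\[
(\xi^k)^Tg(x^k,\hat y^k)+(\hat\xi^k)^Tg(x^k,y^k)=\tfrac12\tau_k^2\bigl(Q_\lambda(u)+Q_{\hat\lambda}(u)+o(1)\bigr).
\]
Every term of the two inner products is nonpositive. So each is $O(\tau_k^2)$, and $Q_\lambda(u)+Q_{\hat\lambda}(u)\le0$. If $\xi_i>0$, then $g_i(x^k,y^k)=0$ for large $k$ and $g_i(x^k,\hat y^k)=O(\tau_k^2)$, whence $\nabla_yg_i^Tu=0$. Since $h$ vanishes at both points, we get $u\in V_\lambda$, and by symmetry $u\in V_{\hat\lambda}$. This contradicts (A2).

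\emph{Existence and continuity.} Take $\bar\varepsilon$ so small that $S_{\bar\varepsilon}(x^*)=\{y^*\}$ and that, for $x$ near $x^*$, uniqueness and the quoted facts apply in $B_{\bar\varepsilon}(y^*)$. Since $\dist(y^*,Y(x))\to0$, the sets $S_{\bar\varepsilon}(x)$ are nonempty for $x$ near $x^*$, and their cluster points as $x\to x^*$ lie in $S_{\bar\varepsilon}(x^*)$. For $x$ near $x^*$ their elements are therefore interior to the ball, and so are KKT points. Thus $S_{\bar\varepsilon}(x)$ consists of the unique KKT point $y(x)$. As multipliers are bounded, limits of KKT points are KKT points. The bounded mapping $y(\cdot)$ thus has a closed graph and is continuous.

\emph{Pieces.} Call $J\subseteq I^*$ a basis if the gradients $\nabla_yh_j$ (all $j$) and $\nabla_yg_i$ ($i\in J$) are linearly independent and some $\lambda^J\in\Lambda$, necessarily unique, has $\xi_i=0$ for $i\notin J$. Keep these $\xi_i$ equal to zero and consider the system
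\[
\nabla_y\Lag=0,\qquad h=0,\qquad g_i=0\quad(i\in J).
\]
Its Jacobian in $(y,\mu,\xi_J)$ at $(x^*,y^*,\lambda^J)$ is nonsingular. Indeed, a kernel vector $(u,\nu)$ has $u\in V_{\lambda^J}$ and $Q_{\lambda^J}(u)=0$, so $u=0$, and then $\nu=0$ by independence. The implicit function theorem gives a locally unique $C^2$ solution $(y,\lambda)=z^J(x)$.

Let $x^k\to x^*$. By Carath\'eodory's theorem, $y(x^k)$ has a multiplier $\lambda^k$ for which the $\nabla_yh_j$ and the $\nabla_yg_i$ with $\xi^k_i>0$ are independent at $(x^k,y(x^k))$. Along a subsequence, $J:=\{i:\xi_i^k>0\}$ is a fixed subset of $I^*$ and $\lambda^k$ converges to a point of $\Lambda$. By (A3), $J$ is a basis, and the limit is $\lambda^J$. So $(y(x^k),\lambda^k)=z^J(x^k)$ for large $k$ in the subsequence. Since the sequence was arbitrary, $y(\cdot)$ is near $x^*$ a selection of the $y$-components of the finitely many $z^J$.

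Under (A4), the active gradients stay independent near $(x^*,y^*)$, so $\lambda(x)$ is unique. It is bounded with closed graph, hence continuous, and $(y(\cdot),\lambda(\cdot))$ is a continuous selection of the $z^J$.
\end{proof}

The lemma gives $S_\varepsilon(x)=\{y(x)\}$ whenever $x$ is near $x^*$ and $\|y(x)-y^*\|\le\varepsilon\le\bar\varepsilon$. Consequently $(x^*,y^*)$ is a bi-local solution if and only if $x^*$ is a local minimizer of
\[
(SP)\qquad\min_x\ F(x,y(x))\quad{\rm s.t.}\quad H(x,y(x))=0,\quad G(x,y(x))\le0.
\]
For ``only if'', fix one small $\delta$ with $\eta(\delta)\le\bar\varepsilon$ and use the continuity of $y(\cdot)$. For ``if'', take $\eta(\delta)=L\delta$, where $L>0$ is a Lipschitz constant of $y(\cdot)$.

\subsection{Second-order conditions}

By Lemma \ref{lower} and Proposition \ref{pc2}, the vectors
\begin{equation}\label{lift}
\tilde d:=(d_x,y'(x^*;d_x)),\qquad\tilde w:=(w_x,y''(x^*;d_x,w_x))
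\end{equation}
exist for all $d_x,w_x$. For a $C^2$ function $\theta(x,y)$, write $\theta'(\tilde d):=\nabla\theta^T\tilde d$ and $\theta''(\tilde d,\tilde w):=\tilde d^T\nabla^2\theta\,\tilde d+\nabla\theta^T\tilde w$, with derivatives at $(x^*,y^*)$. Let $I_G:=\{i:G_i(x^*,y^*)=0\}$ and consider the systems
\begin{align}
H_j'(\tilde d)&=0\quad(\text{all }j),&G_i'(\tilde d)&\le0\quad(i\in I_G),\label{lin1}\\
H_j''(\tilde d,\tilde w)&=0\quad(\text{all }j),&G_i''(\tilde d,\tilde w)&\le0\quad(i\in I_G\text{ with }G_i'(\tilde d)=0).\label{lin2}
\end{align}
Call $d_x$ critical if \eqref{lin1} holds and $F'(\tilde d)\le0$. Let $v(d_x)$ be the infimum of $F''(\tilde d,\tilde w)$ over all $w_x$ satisfying \eqref{lin2}.

\begin{theorem}[Conditions for bi-local solutions]\label{bilevel}
Assume {\rm(A1)--(A3)} and the MSCQ for $(SP)$ at $x^*$.
\begin{itemize}
\item[(i)] If $(x^*,y^*)$ is a bi-local solution, then \eqref{lin1} implies $F'(\tilde d)\ge0$, and $v(d_x)\ge0$ for all critical $d_x$.
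\item[(ii)] If \eqref{lin1} implies $F'(\tilde d)\ge0$, and $v(d_x)>0$ for all critical $d_x\ne0$, then there is $\gamma>0$ with
\[
F(x,y(x))\ge F(x^*,y^*)+\gamma\|x-x^*\|^2
\]
for all $x$ near $x^*$ such that $(x,y(x))\in\Phi$. In particular, $(x^*,y^*)$ is a bi-local solution.
\end{itemize}
\end{theorem}

\begin{proof}
Problem $(SP)$ has the form $(P)$ with $K=\{0\}^p\times\R^q_-$, where $p$ and $q$ count the components of $H$ and $G$. Its data are $PC^2$ because $y(\cdot)$ is, so they are gph-regular by Proposition \ref{pc2}. At $b\in K$ and in a direction $e\in\T_K(b)$,
\[
K_0=\{w:w_i=0\text{ for }i\le p,\ \ w_i\le0\text{ for }i>p\text{ with }b_i=e_i=0\}.
\]
This set contains every $K_t$, so $K$ is outer second-order regular. By \eqref{chain} and Lemma \ref{eb}, the systems \eqref{lin1} and \eqref{lin2} describe the first- and second-order tangent sets to the feasible set of $(SP)$. Now apply Theorem \ref{main}.
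\end{proof}

Under (A4) the derivatives of $y(\cdot)$ can be eliminated. Put $z=(y,\mu,\xi)$, $z(x):=(y(x),\lambda(x))$ and $z^*:=z(x^*)$. The KKT reformulation of $(BP)$ is
\[
(FP)\qquad\min_{x,z}\ F(x,y)\quad{\rm s.t.}\quad(x,y)\in\Phi,\quad E(x,z):=\bigl(\nabla_y\Lag,\ h,\ \max\{g,-\xi\}\bigr)=0.
\]
The maximum is componentwise and equals $g-\Pi(g+\xi)$, where $\Pi$ is the projection onto the nonpositive orthant. For $d=(d_x,d_z)$ and $w=(w_x,w_z)$, consider the equations
\begin{equation}\label{linE}
E'((x^*,z^*);d)=0,\qquad E''((x^*,z^*);d,w)=0.
\end{equation}
By \eqref{chain} they are explicit in the problem data. They are the linearized KKT equations of \cite[Theorem 4.10]{LXZ}.

\begin{theorem}[Explicit conditions]\label{explicit}
Assume {\rm(A2)} and {\rm(A4)}. The first equation in \eqref{linE} holds if and only if $d_z=z'(x^*;d_x)$. For such $d$, the second holds if and only if $w_z=z''(x^*;d_x,w_x)$. Hence the conditions of Theorem \ref{bilevel} are unchanged if \eqref{lift} is replaced by $\tilde d=(d_x,d_y)$ and $\tilde w=(w_x,w_y)$, with $d$ and $w$ subject to \eqref{linE}. Moreover, Theorem \ref{bilevel} remains valid if the MSCQ is assumed for $(FP)$ at $(x^*,z^*)$ instead of for $(SP)$.
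\end{theorem}

\begin{proof}
The equation $E(x,z)=(a,b,c)$ says exactly that $y$ is a KKT point, with multiplier $(\mu,\xi+c)$, of
\[
\min_y\ f(x,y)-a^Ty-c^Tg(x,y)\quad{\rm s.t.}\quad h(x,y)=b,\quad g(x,y)\le c.
\]
Regard $(x,a,b,c)$ as the parameter. At $(x^*,0,0,0)$ this problem satisfies (A2) and (A4). By Lemma \ref{lower} and Proposition \ref{pc2}, its KKT point and multiplier are locally unique and Lipschitz in the parameter; this is Robinson's strong regularity \cite{Rob}. Comparing the parameters $(x,a,b,c)$ and $(x,0,0,0)$ gives a constant $M$ with
\[
\|z-z(x)\|\le M\|E(x,z)\|\qquad\text{for }(x,z)\text{ near }(x^*,z^*).
\]
So the $PC^2$ system $E=0$ satisfies the MSCQ, and its solution set is locally the graph of $z(\cdot)$. By Lemma \ref{eb}, the equations \eqref{linE} describe the first- and second-order tangent sets to this graph. By Lemma \ref{basic}(a), these are the graphs of $z'(x^*;\cdot)$ and $z''(x^*;d_x,\cdot)$. In particular, a solution $d$ is nonzero exactly when $d_x$ is.

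Finally, the constraint residual of $(FP)$ at $(x,z(x))$ equals that of $(SP)$ at $x$. For $x$ near $x^*$, a feasible point of $(FP)$ nearest to $(x,z(x))$ lies near $(x^*,z^*)$, so it has the form $(x',z(x'))$ with $x'$ feasible for $(SP)$. Thus the MSCQ for $(FP)$ implies the MSCQ for $(SP)$.
\end{proof}

It remains to justify our reading of (A2).

\begin{example}\label{ex}
Let $(P_x)$ be the problem of minimizing $-y_1-y_2^2$ subject to $y_1+y_2\le0$, $y_1-y_2\le0$ and $y_1\le x$. Take $x^*=0$ and the KKT point $y^*=0$. Conditions (A1) and (A3) hold. The critical cone $\{u:u_1+|u_2|\le0,\ -u_1\le0\}$ is $\{0\}$, so positive definiteness on its affine hull is vacuous. Yet for each $\varepsilon\in(0,1/2)$ and all $x<0$ close to $0$, we have $S_\varepsilon(x)=\{(x,x),(x,-x)\}$. So there is no locally unique solution $y(x)$. Condition (A2) excludes this problem, since it fails for $\xi=(0,0,1)$.
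\end{example}

\section{Conclusions}\label{s5}

The no-gap conditions of Liu, Xu and Zhang follow from the penalty inequality \eqref{penalty}, which comes from the MSCQ by parabolic rescaling. For piecewise $C^2$ data, the regularity they require follows from the oscillation inequality of Lemma \ref{osc}. Together with the classical sensitivity analysis of the lower level, these two facts give the implicit and the explicit conditions for bi-local solutions. The equivalence of the two sets of conditions needs no upper-level constraint qualification.

\end{document}
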